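# Causal channels between quantum transmission lines: The energy and information transmission coefficients are equal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh's dynamical Landauer principle ties the classical capacity of a channel to the work that can be drawn from the correlations it preserves. It does not concern the energy that actually crosses the channel. We relate information to that energy for causal channels between *quantum transmission lines*. These are positive-energy fields with a Reeh–Schlieder vacuum, whose observables and energy reach a port over time; one-way waveguides and chiral conformal field theories are examples. The largest fraction $\eta$ of a signal's energy that such a channel can transmit *equals* the largest fraction of a signal's information that it can transmit. Information here is the relative entropy to the vacuum available by a deadline. The channel need not be linear, Gaussian or symmetric. For time-invariant channels with $0<\eta<\infty$, in the thermal description of the line's past, reliable communication costs exactly $k_BT\ln2/\eta$ of free energy per bit. In that setting, $\eta$ is also the largest fraction of correlation work that survives the channel.

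## I. Introduction

Landauer's principle assigns the energy $k_BT\ln 2$ to the erasure of a bit [1]. Hsieh asked whether the *transmission* of information likewise corresponds to a transmission of energy [2]. He showed that, up to one-shot error terms, a finite-dimensional channel can send $n$ bits exactly when it can preserve correlations worth $nk_BT\ln2$ of work. That work is supplied by the receiver's heat bath, and the transmitted system may have a fully degenerate Hamiltonian. The following question is therefore left open:

> ***(Central Question)** Does the energy that actually passes through a channel determine how much information can pass through it?*

For arbitrary channels it does not, since a channel may shrink every energy gap and still keep every bit. We show that it does, in an exact sense, once two physical constraints are imposed: signals are carried by quantum fields, and the channel is causal.

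Let $\eta_E$ be the largest ratio of output to input energy. Let $\eta_I$ be the largest ratio of output to input information, measured by the relative entropy to the vacuum up to a deadline. Our main result is

$$\eta_I=\eta_E$$

for every causal channel between transmission lines (Theorem 2 and Corollary 1). This is an equality of best-case ratios, not of the two ratios for each signal. Entropy contraction coefficients are usually hard to compute and to control under tensor products [3]. Here they are given by a comparison of mean energies, and they tensorise.

Three consequences follow.

- For time-invariant channels with finite coefficient, the correlation work underlying Ref. [2], in its asymptotic form, has the same transmission coefficient as true energy (Corollary 2).
- For those channels, in the thermal description of Sec. IV B, the least free energy per bit is $k_BT\ln2/\eta_E$ whenever $\eta_E>0$ (Theorem 3).
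- No causal channel between lines that preserves the vacuum can raise the energy of a signal (Corollary 3).

For Gaussian attenuators, contraction of relative entropy by the transmissivity is known from entropy power and logarithmic Sobolev inequalities [4,5]. For two-dimensional conformal interfaces, Karch *et al.* conjectured a bound $c_{LR}\le c_{\rm eff}$ between energy transmission and vacuum entanglement [6]. Gramaglia *et al.* recently derived it under an assumption on the regulator [7]. That inequality is the closest interacting result we know. It compares two vacuum quantities and uses conformal symmetry, whereas ours is an equality that controls all signals and needs no symmetry of the channel.

Our tool is a formula that writes information as a time integral of energy (Theorem 1). It is a dual, integrated form of Wall's "ant formula" [8]. Ceyhan and Faulkner [9] and Hollands and Longo [10] proved that formula under finiteness or domain assumptions. Faulkner has since proved the quantum null energy condition, its main consequence, without such assumptions [11]. We claim no priority for this convexity statement. We include a proof because we need the dual form for every mixed state.

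## II. Framework

We set $\hbar=1$ and measure entropies in nats. A *state*, or *signal*, is a density operator $\rho$, and $\rho(x)={\rm tr}(\rho x)$. Inner products are antilinear in the first argument.

### A. Quantum transmission lines

Consider a Hamiltonian $H$ on a Hilbert space $\mathcal H$, a unit vector $\Omega$ with state $\omega$, and a von Neumann algebra $\mathcal M_0$. Write

$$U(t)=e^{itH},\qquad \alpha_t(x)=U(t)xU(-t),\qquad \mathcal M_t=\alpha_t(\mathcal M_0).$$

The algebra $\mathcal M_t$ contains whatever can be measured at a fixed port up to time $t$. To a signal $\rho$ we attach three quantities with values in $[0,\infty]$:

$$E(\rho)={\rm tr}(\rho H),\qquad D_t(\rho)=D\big(\rho|_{\mathcal M_t}\,\big\|\,\omega|_{\mathcal M_t}\big),$$

$$\mathcal E_t(\rho)=\sup\{\rho(h)\;:\;h=h^*\in\mathcal M_t,\ h\le H\}.\tag{1}$$

Here $D$ is Araki's relative entropy [12]. Thus $D_t$ is the information that has arrived by time $t$; Fact 3 gives its meaning in terms of codes. The *certified energy* $\mathcal E_t$ is the best lower bound on the energy that the mean of a measurement completed by time $t$ can guarantee.

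**Definition 1** (Transmission Line). These data form a *line* if:

- **(C1)** $H\ge0$ and $H\Omega=0$.
- **(C2)** $\mathcal M_s\subset\mathcal M_t$ for $s\le t$, and $\bigcap_t\mathcal M_t=\mathbb C1$.
- **(C3)** $\Omega$ is separating for $\mathcal M_0$ (the Reeh–Schlieder property).
- **(C4)** All energy eventually arrives: $\mathcal E_t(\rho)\to E(\rho)$ as $t\to\infty$, for every $\rho$.

Given the other conditions, (C4) is automatic when $\Omega$ is cyclic for $\mathcal M_0$ (Fact 6). So one-way bosonic and fermionic waves are lines, and so is every chiral conformal field theory in its vacuum representation. Tensor products of lines, with the Hamiltonians added, are again lines; for (C4), use the observables $h_1\otimes1+1\otimes h_2$.

### B. Causal channels and their transmission coefficients

**Definition 2** (Causal Channel). A completely positive trace-preserving map $\mathcal N$ from a line $A$ to a line $B$ is *causal* if

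$$\mathcal N^\dagger(\mathcal M^B_t)\subset\mathcal M^A_t\qquad\forall\,t.\tag{2}$$

It is *stationary*, or time-invariant, if $\mathcal N^\dagger\circ\alpha_t=\alpha_t\circ\mathcal N^\dagger$ on $\bigcup_s\mathcal M^B_s$ for all $t$. It *preserves the vacuum* if $\mathcal N\omega_A$ agrees with $\omega_B$ on every $\mathcal M_t^B$.

Equation (2) says that the output up to time $t$ depends only on the input up to time $t$. Delay, memory, loss and nonlinearity are all allowed.

**Definition 3** (Transmission Coefficients). The numbers $\eta_E(\mathcal N)$ and $\eta_I(\mathcal N)$ are the least constants such that

$$E(\mathcal N\rho)\le\eta_E\,E(\rho),\qquad D_t(\mathcal N\rho)\le\eta_I\,D_t(\rho),\tag{3}$$

for all $\rho$ and $t$ with $E(\rho)<\infty$ and $D_t(\rho)<\infty$, respectively. A coefficient is $\infty$ if no finite constant works.

A causal linear filter with transfer function $|g|\le1$ and vacuum noise has $\eta_E={\rm ess\,sup}|g|^2$. A random choice among such filters is non-Gaussian and has $\eta_E={\rm ess\,sup}\sum_ip_i|g_i|^2$. The particle-producing unitaries of Ref. [13] give nonlinear causal channels. Compositions, tensor products and mixtures of causal channels are causal.

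For orientation only, the energy transmitted by a conformal junction is the fraction $c_{LR}/c_L$ when the stress tensor is the only spin-two current [14]. No proof below uses this.

## III. Energetic Formula for Information

### A. Information as integrated energy

**Theorem 1** (Information Is Integrated Certified Energy). *For every line, every signal $\rho$ and every $t$,*

$$D_t(\rho)=2\pi\int_{-\infty}^t\mathcal E_s(\rho)\,ds,\tag{4}$$

*where both sides may be infinite. Condition (C4) is not needed. The condition $\bigcap_t\mathcal M_t=\mathbb C1$ may be replaced by the assumption that $\rho$ and $\omega$ agree on $\bigcap_t\mathcal M_t$.*

The function $\mathcal E_s(\rho)$ is nonnegative and nondecreasing in $s$. Together with (C4), Eq. (4) therefore gives

$$\liminf_{t\to\infty}\frac{D_t(\rho)}{2\pi t}\ge E(\rho),\qquad\text{and}\qquad\lim_{t\to\infty}\frac{D_t(\rho)}{2\pi t}=E(\rho)\ \text{ if }D_0(\rho)<\infty.\tag{5}$$

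### B. Proof of Theorem 1

Let $H^\infty$ denote the boundary functions of bounded analytic functions on the upper half-plane. This class is closed under bounded pointwise limits. We begin with two elementary observations.

**Fact 1** (Product and Sign Rules).

*(i) Let $\psi$ be a unit vector and let $X_s,Y_s$ be contractions. Suppose $\langle\psi,X_s\psi\rangle=1+i\kappa s+o(s)$ and $\langle\psi,Y_s\psi\rangle=1+i\kappa's+o(s)$, with $\kappa,\kappa'$ real. Then $\langle\psi,X_sY_s\psi\rangle=1+i(\kappa+\kappa')s+o(s)$.*

*(ii) If $f\in H^\infty$, $|f|\le1$ and $f(t)=1+i\kappa t+o(t)$ as $t\to0$, with $\kappa$ real, then $\kappa\ge0$.*

*Proof.* (i) The cross term is $\langle(X_s^*-1)\psi,(Y_s-1)\psi\rangle$, and both vectors have squared norm $o(s)$.

(ii) The functions $(1-f(t))/(\epsilon-it)$ lie in $H^\infty$ and are bounded uniformly in $\epsilon>0$. Hence $(1-f(t))/(-it)\in H^\infty$. Its boundary values tend to $\kappa$ at $t=0$, so the Poisson formula gives $\kappa=\lim_{y\downarrow0}(1-f(iy))/y$. This limit has nonnegative real part. ∎

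We also need a supply of well-behaved signals.

**Fact 2** (A Core). *For each $b$, the space $\mathcal D_b=\mathcal M_b'\Omega\cap{\rm dom}\,H$ is a core for $H$. Every unit vector $\psi\in\mathcal D_b$ has $D_b(\psi)<\infty$.*

*Proof.* By (C3), $\mathcal M_b'\Omega$ is dense. We have $\alpha_s(\mathcal M_b')\subset\mathcal M_b'$ for $s\ge0$, so smoothing over positive times shows that $\mathcal D_b$ is dense. It is invariant under the semigroup $U(s)$, $s\ge0$, and is therefore a core. Finally, the state of $x'\Omega$ is at most $\|x'\|^2\omega$ on $\mathcal M_b$. ∎

The next lemma is the key step. It transfers an inequality $h\le H$ to any other positive-energy implementation of the time translations. Its argument is in the spirit of Borchers' analyticity method [15].

**Lemma 1** (Transferring Energy Inequalities). *Suppose $\Omega$ is cyclic for $\mathcal M_0$, and let $\pi$ be a normal unital representation of $\mathcal M_0$ on $\mathcal K$. Let $W(t)$ be contractions on $\mathcal K$, analytic in the upper half-plane and weakly continuous up to the real axis, except possibly at one nonzero point. Suppose that*

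$$\pi(x)W(t)=W(t)\pi(\alpha_{-t}x)\qquad\forall\,x\in\mathcal M_0,\ t>0.\tag{6}$$

*Let $\xi$ be a unit vector with $\langle\xi,W(t)\xi\rangle=1+i\kappa t+o(t)$, where $\kappa$ is real. Then $\langle\xi,\pi(h)\xi\rangle\le\kappa$ for every self-adjoint $h\in\mathcal M_0$ with $h\le H$.*

*Proof.* Put $c_t=e^{it(H-h)}e^{-itH}$. It solves $\dot c_t=-ic_t\alpha_t(h)$, so it is a unitary in $\mathcal M_0$ for $t\le0$. For any $\xi\in\mathcal K$, define

$$f_\xi(t)=\begin{cases}\langle\xi,\pi(c_t)W(t)\xi\rangle,&t\le0,\\ \langle\xi,W(t)\pi(c_{-t}^*)\xi\rangle,&t>0.\end{cases}$$

For the given unit vector, $|f_\xi|\le1$, and Fact 1(i) gives

$$f_\xi(t)=1+it\,[\kappa-\langle\xi,\pi(h)\xi\rangle]+o(t).$$

By Fact 1(ii), it suffices to show that $f_\xi\in H^\infty$.

It is enough to do so for a dense set of $\xi$. We take those $\xi$ for which $R:x\Omega\mapsto\pi(x)\xi$ is bounded. They are dense because $\pi$ is contained in a multiple of the defining representation and $\mathcal M_0'\Omega$ is dense. Note that $Rx=\pi(x)R$.

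Let $\delta,j$ be the modular operator and conjugation of $(\mathcal M_0,\Omega)$. Let $p_n$ be the spectral projection of $\delta$ for $[1/n,n]$; it commutes with $j$. Since $H-h\ge0$, the vectors

$$\phi(t)=e^{it(H-h)}\Omega,\qquad\zeta(t)=R^*W(t)\xi$$

are bounded and analytic in the upper half-plane. Since $j$ is antilinear, it follows that

$$f_n(t)=\langle j\delta^{1/2}p_n\phi(t),\zeta(t)\rangle\in H^\infty.$$

For $t\le0$ we have $\phi(t)=c_t\Omega$. Hence $f_n(t)=\langle p_nc_t^*\Omega,\zeta(t)\rangle$, which tends to $f_\xi(t)$.

For $t>0$ we have $\zeta(t)=y_t\Omega$ with $y_t=R^*W(t)RU(-t)$. Equation (6) shows that $y_t\in\mathcal M_0'$, so $j\delta^{-1/2}y_t\Omega=y_t^*\Omega$. Therefore

$$f_n(t)=\langle p_ny_t^*\Omega,\phi(t)\rangle\longrightarrow\langle\xi,W(t)RU(-t)\phi(t)\rangle=f_\xi(t),$$

where we used $U(-t)\phi(t)=c_{-t}^*\Omega$.

In both cases $|f_n(t)|\le\|R\|^2$. Thus $f_\xi$ is a bounded pointwise limit of functions in $H^\infty$. ∎

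*Reduction to a cyclic vacuum.* The space $\mathcal H_0=\overline{\mathcal M_0\Omega}$ is invariant under $U(t)$ for $t\le0$. Since $H\ge0$, it is invariant for all $t$. So it equals $\overline{\mathcal M_t\Omega}$ for every $t$, it reduces $H$, and each $\mathcal M_t$ acts faithfully on it. Lemma 1, with $\mathcal K=\mathcal H$ and $W=U$, shows that $h\le H$ holds on $\mathcal H_0$ if and only if it holds on $\mathcal H$. Restricting to $\mathcal H_0$ thus changes neither $D_t$ nor $\mathcal E_t$, viewed as functions of a normal state on $\mathcal M_t$. For the rest of this section we assume that $\Omega$ is cyclic.

*Modular tools.* Let $\Omega$ be cyclic and separating for an algebra $\mathcal A$, with modular objects $\delta,j$. Let $\psi$ be a unit vector whose state has support projection $p\in\mathcal A$. Write $J\Delta^{1/2}$ for the polar decomposition of the closure of

$$x\psi+\chi\mapsto px^*\Omega\qquad(x\in\mathcal A,\ \chi\perp\mathcal A\psi).$$

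Powers of $\Delta$ are taken on its support $\overline{\mathcal A\psi}$. Let $\Delta'$ be the same operator for $\mathcal A'$. We use the following standard facts; see Ref. [16, App. C] and Ref. [9, Eq. (2.28) and App. A].

- **(M1)** The relative entropy is $D=-\langle\psi,\ln\Delta\,\psi\rangle$. If it is finite, then $\langle\psi,\Delta^{is}\psi\rangle=1-isD+o(s)$.
- **(M2)** $\Delta^{is}x=(\delta^{is}x\delta^{-is})\Delta^{is}$ for $x\in\mathcal A$, and $\Delta^{is}\psi=\delta^{is}\Delta'^{\,is}\psi$.
- **(M3)** If $\psi$ is separating, then $Jx=(jxj)J$ for $x\in\mathcal A$.
- **(M4)** Let $\mathcal A_1\subset\mathcal A_2$ be two such algebras. Then $\Delta_2^z\Delta_1^{-z}$ defines a weakly continuous family of contractions on $0\le{\rm Re}\,z\le\frac12$, analytic inside. If $\psi$ is separating for $\mathcal A_2$, its value at $\frac12+is$ is $\Delta_2^{is}J_2^*J_1\Delta_1^{-is}$.

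Fact (M4) follows from the three-lines theorem and the inequality $\|\Delta_2^{1/2}x\psi\|\le\|\Delta_1^{1/2}x\psi\|$ for $x\in\mathcal A_1$; compare Ref. [17].

From now on, a subscript $t$ refers to the algebra $\mathcal M_t$. Borchers' theorem [15], which applies by (C1) and (C2), states that

$$\delta_0^{is}U(t)\delta_0^{-is}=U(e^{2\pi s}t),\qquad j_0U(t)j_0=U(-t).\tag{7}$$

For $a<b$, Fact 5 in the Appendix defines an information gain $G_{a,b}(\rho)\in[0,\infty]$ with $D_b=D_a+G_{a,b}$. It is lower semicontinuous, and it is convex on the set $\{D_b<\infty\}$.

**Lemma 2** (Bounding the Information Gain). *Let $a<b$. Every normal state $\rho$ on $\mathcal M_b$ satisfies $G_{a,b}(\rho)\le2\pi(b-a)\mathcal E_b(\rho)$. If $D_b(\rho)<\infty$, then also $G_{a,b}(\rho)\ge2\pi(b-a)\mathcal E_a(\rho)$.*

By translation we take $a=0$ and $b=d$, and write $G=G_{0,d}$. The function

$$t(z)=d\,(1-e^{-2\pi iz})$$

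maps the strip $0<{\rm Re}\,z<\frac12$ conformally onto the upper half-plane. Its two edges go to $t<d$ and $t>d$, and $t(is)=-2\pi ds+O(s^2)$. Equation (7) gives

$$\delta_d^{is}\delta_0^{-is}=U(t(is)),\qquad\delta_d^{is}j_dj_0\delta_0^{-is}=U\big(t(\tfrac12+is)\big).\tag{8}$$

*Proof of the upper bound.* Take a unit vector $\psi\in\mathcal D_d$. Apply (M4) to $\mathcal M_d'\subset\mathcal M_0'$. The function

$$g(t(z))=\langle\psi,\Delta_0'^{\,z}\Delta_d'^{\,-z}\psi\rangle$$

lies in $H^\infty$ and is bounded by one. By (M2) and Eq. (7),

$$g(t(is))=\langle\psi,\Delta_0^{is}\,\delta_0^{-is}\delta_d^{is}\,\Delta_d^{-is}\psi\rangle=\langle\psi,\Delta_0^{is}\,U\big(d(e^{-2\pi s}-1)\big)\,\Delta_d^{-is}\psi\rangle.$$

By (M1) and Fact 1(i), this equals $1+is[G(\psi)-2\pi dE(\psi)]+o(s)$. In other words,

$$g(t)=1+it\Big[E(\psi)-\frac{G(\psi)}{2\pi d}\Big]+o(t).$$

Fact 1(ii) yields $G(\psi)\le2\pi dE(\psi)$.

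Now let $\rho$ be arbitrary, and let $r<G(\rho)$. Consider the convex function that equals $G$ on $\{D_d<\infty\}$ and $+\infty$ elsewhere. Its lower semicontinuous hull is at least $G$. The Fenchel–Moreau theorem therefore gives a self-adjoint $h\in\mathcal M_d$ such that

$$\rho(h)>r,\qquad\sigma(h)\le G(\sigma)\ \text{ whenever }D_d(\sigma)<\infty.$$

In particular, $h\le2\pi dH$ on the core $\mathcal D_d$, and hence everywhere. Thus $r<2\pi d\,\mathcal E_d(\rho)$. ∎

*Proof of the lower bound.* First let $\rho$ be faithful on $\mathcal M_d$, and represent it by a vector $\psi$. Let $\mathcal K=\overline{\mathcal M_0\psi}$, with projection $e\in\mathcal M_0'$, and let $\pi$ be restriction to $\mathcal K$. Set

$$W(t(z))=e\,\Delta_d^z\Delta_0^{-z}\big|_{\mathcal K}.$$

By (M4), this has the regularity required in Lemma 1. We verify Eq. (6) for $x\in\mathcal M_0$.

For $0<t=t(is)<d$, Eq. (8) gives $\delta_d^{-is}x\delta_d^{is}=\delta_0^{-is}\alpha_{-t}(x)\delta_0^{is}\in\mathcal M_0$. Using (M2) twice,

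$$x\,\Delta_d^{is}\Delta_0^{-is}=\Delta_d^{is}\Delta_0^{-is}\,\alpha_{-t}(x).$$

For $t=t(\frac12+is)>d$, we move $x$ to the right through $\Delta_d^{is}J_d^*J_0\Delta_0^{-is}$, using (M2) and (M3). It becomes in turn

$$x_1=\delta_d^{-is}x\delta_d^{is}\in\mathcal M_d,\qquad x_2=j_dx_1j_d\in\mathcal M_d'\subset\mathcal M_0',$$

$$x_3=j_0x_2j_0\in\mathcal M_0,\qquad x_4=\delta_0^{is}x_3\delta_0^{-is}.$$

By Eq. (8), $x_4=\alpha_{-t}(x)$. Since $e$ commutes with $x$, Eq. (6) holds in both cases.

By (M1) and Fact 1(i), $\langle\psi,W(t)\psi\rangle=1+itG(\rho)/(2\pi d)+o(t)$. Lemma 1 gives $2\pi d\,\rho(h)\le G(\rho)$ for every self-adjoint $h\in\mathcal M_0$ with $h\le H$.

For general $\rho$, apply this to $\rho_\epsilon=(1-\epsilon)\rho+\epsilon\omega$. Convexity gives $G(\rho_\epsilon)\le(1-\epsilon)G(\rho)$. Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Theorem 1.* Let $a<b<t$. Divide $[a,b]$ into equal steps shorter than $t-b$, and sum the upper bounds of Lemma 2. Since $\mathcal E_s$ is nonnegative and nondecreasing, we get $G_{a,b}\le2\pi\int_{-\infty}^t\mathcal E_s\,ds$. By Fact 5, letting $a\to-\infty$ gives the same bound for $D_b$. As $b\uparrow t$, lower semicontinuity of $D_b(\rho)=D_0(\rho\circ\alpha_b)$ gives it for $D_t$.

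Conversely, we may assume $D_t<\infty$. Summing the lower bounds over steps of length $\epsilon$ gives

$$D_t\ge2\pi\epsilon\sum_{n\ge1}\mathcal E_{t-n\epsilon}\ge2\pi\int_{-\infty}^{t-\epsilon}\mathcal E_s\,ds.$$

Let $\epsilon\to0$. ∎

## IV. Equivalence of Energy and Information Transmission

### A. Equality of the transmission coefficients

We state the main result for several receivers at once. In this form it turns every weighted bound on output energies into an entropy inequality of Brascamp–Lieb type (see Ref. [18]), and conversely.

**Theorem 2** (Energy Bounds Are Equivalent to Information Bounds). *Let $\mathcal N_1,\dots,\mathcal N_k$ be causal channels from one line $A$ to lines $B_1,\dots,B_k$, and let $w_1,\dots,w_k>0$. The following are equivalent:*

- *(a) $\sum_iw_iE(\mathcal N_i\rho)\le E(\rho)$ for all $\rho$.*
- *(b) $\sum_iw_i\mathcal E_t(\mathcal N_i\rho)\le\mathcal E_t(\rho)$ for all $\rho$ and $t$.*
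- *(c) $\sum_iw_iD_t(\mathcal N_i\rho)\le D_t(\rho)$ for all $\rho$ and $t$.*

*Proof.* (a)⇒(b). Take self-adjoint $h_i\in\mathcal M_t^{B_i}$ with $h_i\le H_{B_i}$, and put $h=\sum_iw_i\mathcal N_i^\dagger(h_i)$. Causality gives $h\in\mathcal M_t^A$. For every state $\sigma$,

$$\sigma(h)\le\sum_iw_iE(\mathcal N_i\sigma)\le E(\sigma),$$

so $h\le H_A$. Hence $\sum_iw_i(\mathcal N_i\rho)(h_i)=\rho(h)\le\mathcal E_t(\rho)$. Now take the supremum over the $h_i$.

(b)⇒(c). Integrate, using Theorem 1 on each line.

(c)⇒(a). For a unit vector in $\mathcal D_0$, divide (c) by $2\pi t$ and let $t\to\infty$. Fact 2 and Eq. (5) give (a) for this vector. Since $\mathcal D_0$ is a core and the output energies are lower semicontinuous, (a) extends to all pure states of finite energy. It extends to mixed states by spectral decomposition. ∎

**Corollary 1** (The Two Coefficients Coincide). *Every causal channel between lines satisfies*

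$$\eta_I(\mathcal N)=\eta_E(\mathcal N)=:\eta(\mathcal N).\tag{9}$$

*For two such channels, $\eta(\mathcal N_1\otimes\mathcal N_2)=\max\{\eta(\mathcal N_1),\eta(\mathcal N_2)\}$, with entangled inputs allowed.*

*Proof.* Apply Theorem 2 with $k=1$ and every $w_1>0$. The product channel is causal, and mean energy is additive, so its $\eta_E$ is at most the maximum. Sending the vacuum into one input gives the reverse inequality. ∎

This answers the central question. By (b) and Eq. (4), the factor $\eta$ also bounds the *rate* at which information arrives, at each instant.

The rate bound is stable under noise. Suppose only that $E(\mathcal N\rho)\le\eta E(\rho)+\nu$ for all $\rho$, for some $\eta>0$. The proof of (a)⇒(b) then gives $\mathcal E_t(\mathcal N\rho)\le\eta\,\mathcal E_t(\rho)+\nu$.

Causality cannot be dropped. On a one-way bosonic line, the red shift $t\mapsto2t$ halves every energy and leaves $D_0$ unchanged. It has $\eta_E=1/2$ but $\eta_I\ge1$, and it violates Eq. (2) for $t<0$.

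### B. Work from correlation

By Eq. (7), the modular flow of $\mathcal M_0$ rescales the times $t<0$. Fix a temperature $T$ and use the clock $\theta$ defined by $t=-e^{-2\pi k_BT\theta}$. With respect to this clock, the restriction of $\omega$ to $\mathcal M_0$ is an equilibrium (KMS) state at temperature $T$. We call this the *thermal description* of the line's past.

For a chiral conformal theory, this is the usual conformal map onto the whole line in its Gibbs state [19]. A causal channel with $\eta<\infty$ becomes Gibbs-preserving. If the channel is scale invariant, as a conformal junction is, it also becomes invariant under shifts of $\theta$.

We measure work, as usual, by the non-equilibrium free energy [20]:

$$F(\rho)=k_BT\,D_0(\rho).$$

Let $R$ be a finite-dimensional system. Call $\rho_{AR}$ *locally thermal* if $\rho_A$ agrees with $\omega$ on $\mathcal M_0$. The free energy stored in its correlation is

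$$W_{\rm corr}(\rho_{AR})=k_BT\,D(\rho_{AR}\,\|\,\omega\otimes\rho_R),$$

evaluated on $\mathcal M_0\otimes B(\mathcal H_R)$. This is $k_BT$ times the mutual information, the asymptotic form of the quantity used in Ref. [2].

**Corollary 2** (Transmitting Correlation Work). *Let $\mathcal N$ be a causal channel between lines with $\eta<\infty$. Every locally thermal $\rho_{AR}$ with finite $W_{\rm corr}$ satisfies*

$$W_{\rm corr}[(\mathcal N\otimes{\rm id})\rho_{AR}]\le\eta\,W_{\rm corr}(\rho_{AR}).\tag{10}$$

*If $\mathcal N$ is stationary, no smaller constant works, even when $R$ is a classical bit.*

*Proof.* Restrict $R$ to the support of $\rho_R$, and let $\Psi_{RR'}$ purify $\rho_R$. On each side, use the algebras $\mathcal M_t\otimes B(\mathcal H_R)\otimes1$, the Hamiltonian $H\otimes1$ and the vacuum $\Omega\otimes\Psi$. Extend $\rho_{AR}$ to $R'$ in any way.

The intersection of these algebras is $B(\mathcal H_R)$, on which the signal agrees with the new vacuum. So Theorem 1 applies. The channel $\mathcal N\otimes{\rm id}$ is causal and obeys the same energy bound. The steps (a)⇒(b)⇒(c) give Eq. (10).

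Now suppose Eq. (10) holds with a constant $c>0$ whenever $R$ is a classical bit. Take $\rho$ with $\rho\le C\omega$ on $\mathcal M_0$. For small $p$, let the bit select $\rho$ with probability $p$, and otherwise a state that restricts to $\rho'=(\omega-p\rho)/(1-p)$. The joint state is locally thermal.

On $\mathcal M_0$ we have $(1-\gamma)\omega\le\rho'\le(1+\gamma)\omega$ for some $\gamma=O(p)$. Thus $\rho'$ and $\omega$ are mixtures of the two states $\omega\pm(\rho'-\omega)/\gamma$, with weights $(1\pm\gamma)/2$ and $1/2$ respectively. Data processing gives $D_0(\rho')\le\gamma^2$. Hence

$$pD_0(\mathcal N\rho)\le c\,[\,pD_0(\rho)+O(p^2)\,].$$

Letting $p\to0$ gives $D_0(\mathcal N\rho)\le cD_0(\rho)$. By Fact 7 and lower semicontinuity, this holds for all $\rho$. By stationarity it holds at every $t$. Therefore $c\ge\eta_I=\eta$. ∎

### C. Dynamical Landauer's principle

A *code with deadline $t$* uses $n$ parallel copies of $\mathcal N$. It consists of $M$ codewords $\rho_m$, possibly entangled, and a decoding measurement in $(\mathcal M_t^B)^{\otimes n}$. Let $\epsilon$ be its average error. The *least cost per bit* is the infimum of

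$$\liminf\ \frac{\text{average cost of a codeword}}{\log_2M}$$

over sequences of codes with $M\to\infty$ and $\epsilon\to0$. The following fact adapts the pulse-position argument of Refs. [21,22] to von Neumann algebras.

**Fact 3** (Coding Bounds). *Let $\mathcal N$ be a channel between lines that preserves the vacuum.*

*(i) Every code with deadline $t$ satisfies $(1-\epsilon)\ln M-\ln2\le\frac1M\sum_mD_t(\mathcal N^{\otimes n}\rho_m)$.*

*(ii) If $0<r<D_t(\mathcal N\rho)<\infty$, there are codes with $M=\lceil e^{kr}\rceil$ and $\epsilon\to0$ as $k\to\infty$. Each codeword consists of $k$ copies of $\rho$, with the vacuum in all other inputs.*

*Proof.* (i) Compare the joint state of message and output with the state in which the output is replaced by the vacuum. The test "the decoded message is correct" passes with probabilities $1-\epsilon$ and $1/M$. Apply data processing.

(ii) Let $\psi$ represent $\sigma=\mathcal N\rho$ on $\mathcal M_t^B$ in its standard representation, and choose $r<r'<D_t(\sigma)$. The Chernoff inequality for von Neumann algebras [23] gives a projection $Q$ such that, for $0<u<1$,

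$$\sigma^{\otimes k}(1-Q)+e^{kr'}\omega^{\otimes k}(Q)\le\big(e^{ur'}\langle\psi,\Delta_t^u\psi\rangle\big)^k.$$

Since $\langle\psi,\Delta_t^u\psi\rangle=1-uD_t(\sigma)+o(u)$, the right side tends to zero when $u$ is small. Use $M$ blocks of $k$ channels, and encode $m$ by sending $\rho^{\otimes k}$ in block $m$. Decode by measuring $Q$ on every block. The error is at most $\sigma^{\otimes k}(1-Q)+M\omega^{\otimes k}(Q)$, which tends to zero. ∎

**Theorem 3** (Exact Dynamical Landauer Principle). *Let $\mathcal N$ be a stationary causal channel between lines with $0<\eta_E<\infty$. Work in the thermal description at temperature $T$, so that codes have deadline $t=0$. The least free energy per bit is*

$$\frac{k_BT\ln2}{\eta_E}\ \text{ at the sender},\qquad k_BT\ln2\ \text{ at the receiver}.\tag{11}$$

*Both values are approached by the same codes, and these codes use product inputs.*

*Proof.* By Corollary 1, $D_t(\mathcal N\omega)=0$ for all $t$, so $\mathcal N$ preserves the vacuum. Fact 3(i) gives the lower bound at the receiver. Corollary 1 also gives $D_0(\mathcal N^{\otimes n}\rho_m)\le\eta_ED_0(\rho_m)$, and hence the lower bound at the sender.

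By stationarity, the supremum defining $\eta_I$ may be taken at $t=0$. So there is a $\rho$ with $0<D_0(\rho)<\infty$ and with $D_0(\mathcal N\rho)/D_0(\rho)$ arbitrarily close to $\eta_E$. The codes of Fact 3(ii) send free energy $kF(\rho)$, deliver $kF(\mathcal N\rho)$, and carry at least $kr/\ln2$ bits. Let $r\uparrow D_0(\mathcal N\rho)$. ∎

Equation (11) has the form of Shannon's minimum energy per bit for a linear attenuator. Here it holds for every channel covered by the theorem, however nonlinear, and the only parameter is the energy transmission coefficient.

At zero temperature, the deadline plays the role of an inverse temperature. The lower bound in the next statement is of Bekenstein type [24–26].

**Proposition 1** (Energy per Bit under a Deadline). *Let $\mathcal N$ be a causal channel between lines with $\eta<\infty$. Consider codes with deadline $\tau>0$ whose codewords agree with the vacuum up to time $0$. Their received energy per bit is at least $\ln2/(2\pi\tau)$.*

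*Let $\rho$ be any signal that agrees with the vacuum on $\mathcal M_0$ and has $0<E(\mathcal N\rho)<\infty$. Codes built from $\rho$ attain this bound up to a factor that tends to one as $\tau\to\infty$.*

*Proof.* The outputs have $D_0=0$, so Theorem 1 gives $D_\tau\le2\pi\tau E$. Apply Fact 3(i). For the second claim, use Fact 3(ii), $E(\mathcal N\omega)=0$ and Eq. (5). ∎

### D. Causal channels cannot amplify without noise

**Corollary 3** (No Noiseless Gain). *If a causal channel between lines preserves the vacuum, then $E(\mathcal N\rho)\le E(\rho)$ for every $\rho$. Otherwise $\eta=\infty$.*

*Proof.* In the first case, Eq. (2) and data processing give $\eta_I\le1$, and Corollary 1 gives $\eta_E\le1$. In the second case, $D_t(\mathcal N\omega)>0=D_t(\omega)$ for some $t$. ∎

So a causal device that increases the energy of even one signal must emit noise when its input is the vacuum. This is a qualitative counterpart of the noise limit for linear amplifiers [27], with no assumption of linearity.

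## V. Conclusion

For causal channels between transmission lines, the energy and information transmission coefficients are the same number (Corollary 1). For stationary channels with finite, nonzero coefficient, that number also governs the transmission of correlation work (Corollary 2) and the free-energy cost of a bit (Theorem 3) in the thermal description.

Several questions remain. Our thermal statements concern channels obtained from the thermal description, not arbitrary Gibbs-preserving channels. Is there a comparable law for thermal devices with long memory? Our proofs rely on an exact Reeh–Schlieder vacuum. Is there an approximate version for lattices, with an error controlled by the bandwidth? Finally, can one obtain a one-shot version with explicit error terms, comparable to those of Ref. [2]?

## Appendix: Mathematical Properties of $D_t$ and $\mathcal E_t$

The first two facts use the setting of Sec. III B, with $\Omega$ cyclic. Fact 4 is a form of Kosaki's variational formula [28].

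**Fact 4** (Integral Representation). *For a normal state $\rho$ on $\mathcal M_t$ and $\lambda>0$, put*

$$k_t(\lambda;\rho)=\frac1{1+\lambda}-\inf_{y\in\mathcal M_t}\Big\{\|(1-y)\Omega\|^2+\lambda^{-1}\rho(yy^*)\Big\}.$$

*Then $k_t$ is nonnegative, nondecreasing in $t$ and norm-continuous in $\rho$. Moreover, $D_t(\rho)=\int_0^\infty k_t(\lambda;\rho)\,d\lambda$.*

*Proof.* Scalar choices of $y$ give nonnegativity, and monotonicity is clear. Let $\psi$ represent $\rho$ in the natural cone. Let $Z\ge0$ be the relative modular operator defined by $Z^{1/2}y\Omega=j_ty^*\psi$ on the core $\mathcal M_t\Omega$. The infimum equals $\langle\Omega,Z(Z+\lambda)^{-1}\Omega\rangle$. We also have $\|Z^{1/2}\Omega\|=1$ and $D_t=\langle\Omega,Z\ln Z\,\Omega\rangle$ [12]. The formula for $D_t$ now follows from

$$u\ln u=\int_0^\infty\Big(\frac u{1+\lambda}-\frac u{u+\lambda}\Big)d\lambda.$$

If $\rho_n\to\rho$ in norm, then $\psi_n\to\psi$. So $Z_n^{1/2}\to Z^{1/2}$ on a common core, and hence in the strong resolvent sense. This gives continuity. ∎

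**Fact 5** (Information Gain). *Define $G_{a,b}=\int_0^\infty(k_b-k_a)\,d\lambda$. It is additive over adjacent intervals, lower semicontinuous in norm, and convex on $\{D_b<\infty\}$. It satisfies $D_b=D_a+G_{a,b}$. If $\rho$ agrees with $\omega$ on $\bigcap_t\mathcal M_t$, then $G_{a,b}(\rho)\to D_b(\rho)$ as $a\to-\infty$.*

*Proof.* The two additivity statements are immediate, and lower semicontinuity follows from Fatou's lemma. For $\bar\rho=\sum_ip_i\rho_i$, Donald's identity [12] gives

$$\sum_ip_iG_{a,b}(\rho_i)-G_{a,b}(\bar\rho)=\sum_ip_i\big[D(\rho_i\|\bar\rho)_{\mathcal M_b}-D(\rho_i\|\bar\rho)_{\mathcal M_a}\big]\ge0.$$

For the last claim, weak-$*$ compactness of the unit ball shows that $\|(\rho-\omega)|_{\mathcal M_a}\|\to0$. Hence $k_a(\lambda;\rho)=k_0(\lambda;\rho\circ\alpha_a)$ decreases to $k_0(\lambda;\omega)=0$. Apply monotone convergence. ∎

**Fact 6** (Arrival of All Energy). *Assume (C1)–(C3). If $\Omega$ is cyclic for $\mathcal M_0$, then (C4) holds.*

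*Proof.* Let $\mathfrak A$ be the norm closure of $\bigcup_t\mathcal M_t$. For $\lambda>0$, let $\Pi_\lambda$ be the spectral projection of $H$ for $(\lambda,\infty)$. Take $y\in\mathcal M_0$ and a Schwartz function $f$ such that $\hat f(\nu)=\int f(s)e^{is\nu}ds$ has compact support in $(\lambda,\infty)$.

The operator $y_f=\int f(s)\alpha_s(y)\,ds\in\mathfrak A$ raises the energy by more than $\lambda$. Since $H\ge0$, we get $y_f=\Pi_\lambda y_f$. The vectors $y_f\Omega=\hat f(H)y\Omega$ are total in $\Pi_\lambda\mathcal H$. Thus the $C^*$-algebra $\{x\in\mathfrak A:x=\Pi_\lambda x\Pi_\lambda\}$, which contains every $y_fy_f^*$, acts nondegenerately on $\Pi_\lambda\mathcal H$. Its approximate unit consists of operators $0\le x\le\Pi_\lambda$ and converges strongly to $\Pi_\lambda$.

Now $H-\epsilon\le\epsilon\sum_{n\ge1}\Pi_{n\epsilon}\le H$. Truncate the sum and replace each projection by such an $x$. This gives $h\in\mathfrak A$ with $h\le H$ and with $\rho(h)$ above any prescribed number smaller than $E(\rho)$. Finally, approximate $h$ in norm from some $\mathcal M_t$ and subtract a small constant. ∎

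**Fact 7** (Approximation by Dominated States). *Let $\rho$ be a normal state on $\mathcal M_0$ with $D_0(\rho)<\infty$. There are states $\rho_n\le C_n\omega$ with $\rho_n\to\rho$ in norm and $D_0(\rho_n)\to D_0(\rho)$.*

*Proof.* By the Fenchel–Moreau theorem, it suffices to show the following for each self-adjoint $x\in\mathcal M_0$: the supremum of $\sigma(x)-D_0(\sigma)$ is unchanged when $\sigma$ is restricted to states dominated by a multiple of $\omega$.

We use Araki's perturbation theory [29, Secs. 3 and 5]. The supremum is attained at the perturbed state $\omega_x$. This state is dominated when $x$ is entire for the modular flow, because its vector then lies in $\mathcal M_0'\Omega$. Moreover, $\omega_{x_n}\to\omega_x$ in norm when $x_n\to x$ strongly and boundedly.

Choose such $x_n$ to be entire, by Gaussian smoothing. Since $\omega_{x_n}$ is the maximiser for $x_n$,

$$\omega_{x_n}(x)-D_0(\omega_{x_n})\ge\omega_{x_n}(x-x_n)+\omega_x(x_n)-D_0(\omega_x).$$

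The right side tends to $\omega_x(x)-D_0(\omega_x)$. ∎
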